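# Tempered Convexity Determines the Dimension-Free Regret of Online (Non-)Convex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex Lipschitz losses can be learnt online at a rate independent of the dimension, while general Lipschitz losses cannot. We determine, up to a logarithmic factor, the minimax rate of every coordinate-free class in between. We attach to each loss its *tempered Jensen gap* $\xi_\eta$, which measures the failure of Jensen's inequality for sub-Gaussian vectors with variance proxy $\eta$. First, a single learner has dynamic regret
$$\tilde O\Big(\inf_{\eta>0}\Big\{\frac{1+P_T}{\eta}+\eta T+\sum_{t=1}^T\xi_\eta(\ell_t)\Big\}\Big)$$
on every sequence of Lipschitz losses, against every comparator sequence of path length $P_T$. Second, this bound is optimal up to logarithms for every class that contains the convex losses and is invariant under Euclidean changes of coordinates. Consequently, in such classes, adversarial and i.i.d. learning have the same rate, and taking arbitrary suprema of losses does not change it. Every regret exponent in $[1/2,1]$ occurs.

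## 1 Introduction

In online learning, a learner picks a predictor $\hat x_t$ in a bounded convex set $\mathcal K\subset\mathbb R^d$ and then discovers a loss $\ell_t$. If the losses are convex and Lipschitz, Online Gradient Descent (OGD) is within $O(\sqrt T)$ of the best fixed predictor after $T$ rounds (Zinkevich, 2003). This bound does not involve $d$, so it remains informative for models with more parameters than observations.

**Dynamic regret.** In a changing environment, the learner is compared with a sequence $u=(u_t)$ of path length $P_T(u)=\sum_{t<T}\|u_{t+1}-u_t\|$. For convex losses the optimal rate is $\sqrt{T(1+P_T(u))}$, again in every dimension (Zhang et al., 2018).

**Online non-convex learning.** Without convexity, static regret of order $\sqrt T$ is attained by exponential weights (Krichene et al., 2015). It is also attained by a perturbed leader with an optimisation oracle (Suggala & Netrapalli, 2020, improving on Agarwal et al., 2019). Xu & Zhang (2024) treat dynamic environments, and Charikar et al. (2026) adapt to curvature. For general Lipschitz losses, all these bounds grow polynomially with $d$. Other works replace regret by a local criterion (Hazan et al., 2017), or assume that one reparametrisation makes all the losses convex (Barakat et al., 2026).

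**How much convexity is needed?** Haddouche, Wintenberger & Guedj (2023) proposed to compensate for the lack of convexity by trusting experts only in part. For a domain of diameter one and 1-Lipschitz losses, their Optimistically Tempered OGD has expected regret against the per-round minima at most
$$\frac{1+2P_T(\nu)}{2\eta}+\frac{\eta T}{2}+\xi T,\tag{1}$$
where the expert $\nu_t$ is a $\xi$-approximate minimiser of $\ell_t$. This bound is dimension-free, but it involves the path of the experts. With noisy losses that path is typically of order $T$, even if the comparator of interest never moves. We ask for which losses a bound like (1) holds against *all* comparators in terms of their own path, and what then takes the place of $\xi$.

**Tempered convexity.** Convexity means that $\ell(\mathbb EU)\le\mathbb E\ell(U)$ for every random vector $U$. It turns out that learning only needs
$$\ell(\mathbb EU)\le\mathbb E\ell(U)+\xi\,\big(1+s(U)/\eta\big),\tag{2}$$
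where $s(U)$ is the sub-Gaussian variance proxy of $U$. This is not a local condition. For instance, the uniform law on $\{\pm\frac1{2\sqrt d}\}^d$ has proxy $1/(4d)$, yet it lives at distance $1/2$ from its mean.

**Contributions and outline.** In Section 2 we prove a bound of the form (1) against all comparators, with $\xi$ the best constant in (2). The losses only need to be Lipschitz. In Section 3 we prove the converse: any violation of (2) by a single function yields a hard i.i.d. problem. Together these give our main result, Theorem 3.2, a formula for the dimension-free minimax regret of every coordinate-free class. Section 4 evaluates the formula on examples. The results are information-theoretic, and our learner is not computationally efficient.

## 2 Online Non-Convex Learning via Tempered Convexity

**Framework.** The set $\mathcal K\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most 1. Losses are 1-Lipschitz. Other scales follow by homogeneity. We write $p(f)=\int f\,dp$, and $c,C$ denote positive universal constants.

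A learner maps its past observations to a probability measure $p_t$ on $\mathcal K$ and draws $\hat x_t\sim p_t$. It then observes the function $\ell_t$. An expert may also supply a 1-Lipschitz map $A_t:\mathcal K\to\mathcal K$, as a guess of how good predictors move. Without an expert, $A_t$ is the identity. We set
$$\operatorname{Regret}_T(u)=\sum_{t=1}^T\big(p_t(\ell_t)-\ell_t(u_t)\big),\qquad P_T(u)=\sum_{t=1}^{T-1}\|u_{t+1}-A_t(u_t)\|.$$

The auxiliary random variables $U,X,Y,Z$ below take finitely many values. We identify a random variable with its law when convenient. Let $V(U)=\mathbb E\|U-\mathbb EU\|^2$. Let $s(U)$ be the least $s\ge0$ such that
$$\log\mathbb E e^{\langle a,U-\mathbb EU\rangle}\le s\|a\|^2/2\quad\text{for all }a\in\mathbb R^d.$$

**Definition 2.1.** The *tempered Jensen gap* of $\ell$ at scale $\eta>0$ is
$$\xi_\eta(\ell)=\sup_{U}\frac{\ell(\mathbb EU)-\mathbb E\ell(U)}{1+s(U)/\eta},$$
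where $U$ ranges over $\mathcal K$-valued random vectors.

The gap lies in $[0,1]$ and is non-decreasing in $\eta$. It vanishes exactly when $\ell$ is convex on $\mathcal K$.

**Building a potential.** Exponential weights measure uncertainty about the comparator by entropy, whose range grows with $d$. We use a substitute with bounded range. For a functional $F$ of laws on $\mathcal K$, write
$$F(U\mid Y)=\sum_y\mathbb P(Y=y)\,F\big(\operatorname{Law}(U\mid Y=y)\big).$$
Thus $F$ is concave if and only if $F(U\mid Y)\le F(U)$ for all $U,Y$. In particular $V$ is concave. With $I$ the mutual information, define
$$\mathcal S_\beta F(U)=\inf_Y\Big\{F(U\mid Y)+\frac{I(U;Y)}\beta\Big\}.$$
We call $Y$ a *label*, and the conditional laws of $U$ given $Y$ its *pieces*.

Fix $\eta\in(0,1]$, and let $J=\lceil\log_2(1/\eta)\rceil$ and $N=J+1$. Put
$$\Psi_0=\mathcal S_{1/2}(V/\eta),\qquad\Psi_j=\mathcal S_{2^{-j}}(V/\eta+\Psi_{j-1})\quad(1\le j\le J).$$
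Constant labels and $V\le1/2$ give $0\le\Psi_J\le N/(2\eta)$. For a continuous $W:\mathcal K\to\mathbb R$, let
$$\Phi(W)=\inf_U\{\mathbb EW(U)-\Psi_J(U)\}.$$

> **Algorithm 1: Tempered Aggregation**
>
> *Parameter:* $\eta\in(0,1]$. *Initialisation:* $W_1=0$. For $t=1,\dots,T$:
>
> 1. Choose $p_t$ minimising $\sup_\ell\{p(\ell)-\Phi(W_t+\ell)-17N\xi_\eta(\ell)\}$, where $\ell$ ranges over all 1-Lipschitz functions.
> 2. Draw $\hat x_t\sim p_t$. Observe $\ell_t$ and $A_t$.
> 3. Set $W_{t+1}(u)=\min_{v\in\mathcal K}\{W_t(v)+\ell_t(v)+\frac{2N}\eta\|u-A_t(v)\|\}$.

**Theorem 2.2.** *For all 1-Lipschitz losses and every $u\in\mathcal K^T$, Algorithm 1 satisfies*
$$\operatorname{Regret}_T(u)\le N\Big(\frac{1+4P_T(u)}{2\eta}+\eta T+17\sum_{t=1}^T\xi_\eta(\ell_t)\Big).$$

**Corollary 2.3.** *One learner, knowing only $\mathcal K$ and $T$, satisfies for all 1-Lipschitz losses and every $u\in\mathcal K^T$*
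$$\operatorname{Regret}_T(u)\le C\log(2T)\inf_{\eta>0}\Big\{\frac{1+P_T(u)}\eta+\eta T+\sum_{t=1}^T\xi_\eta(\ell_t)\Big\}.$$

The corollary is proved in Appendix B.

**Role of the path length.** Suppose experts $\nu_t\in\mathcal K$ are revealed after each round. Take $A_t(x)=\Pi_{\mathcal K}(x+\nu_t-\nu_{t-1})$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. Then $P_T(u)$ is at most the ordinary path length of the offset $u_t-\nu_{t-1}$. Following the experts therefore incurs no path cost, as with the Adjust step of Haddouche et al. (2023) for convex losses. Measuring paths relative to non-expansive maps goes back to Hall & Willett (2013).

**Comparison with literature.** The sequential Rademacher complexity of the loss class (Rakhlin et al., 2015) cannot give Theorem 2.2. In high dimension it is already linear in $T$ for convex losses, where uniform convergence fails (Shalev-Shwartz et al., 2010; Feldman, 2016). Raman et al. (2023) characterise online learnability for arbitrary bounded losses by a scale-sensitive dimension. Their bounds leave the exponent open: when that dimension is $\gamma^{-2}$ at scale $\gamma$, they place the regret between $T^{1/2}$ and $\tilde O(T^{3/4})$.

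Our proof uses several known ideas. Regret is traded against information as in Russo & Van Roy (2016). A one-round minimax problem turns this into a learner, as in Rakhlin et al. (2012) and Lattimore & György (2021). Decompositions of a measure into concentrated pieces at small entropy cost appear in Austin (2018) and Eldan (2020), and $\mathcal S_\beta V$ is the classical rate–distortion Lagrangian. Mutual information was chained across scales by Asadi et al. (2018).

We first record the properties of $\mathcal S_\beta$. Their proof is deferred to Appendix B.

**Lemma 2.4.** *Let $h,\beta>0$ and $F=V/h+G$, with $G$ concave, finite and non-negative.*

*(a) The infimum in $\mathcal S_\beta F(U)$ is attained. Every piece of an optimal label has proxy at most $h/(2\beta)$.*

*(b) Given a pair $(U,Z)$, let $Y$ be an optimal label for $U$, independent of $Z$ given $U$. Then*
$$\mathcal S_\beta F(U)-\mathcal S_\beta F(U\mid Z)\ge F(U\mid Y)-F(U\mid Y,Z)+I(Y;Z)/\beta .$$
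*In particular $\mathcal S_\beta F$ is concave, and hence so is every $\Psi_j$.*

*(c) For every $\mathcal K$-valued pair $(U,U')$ and every 1-Lipschitz $A:\mathcal K\to\mathcal K$,*
$$\Psi_J(U')\le\Psi_J(U)+\tfrac{2N}\eta\,\mathbb E\|U'-A(U)\|.$$

The next lemma is the key step. Think of $\rho$ as a population of experts. We follow a random expert with probability $1-2\beta$, and otherwise play the mean of the population. This tempering makes the loss approximately mixable in the sense of Vovk (1990).

**Lemma 2.5.** *Let $0<\beta\le1/2$. Let $\rho$ be a finitely supported law on $\mathcal K$ with mean $m$ and $s(\rho)\le\eta/\beta$. For every 1-Lipschitz $\ell$,*
$$(1-2\beta)\rho(\ell)+2\beta\,\ell(m)\le-\tfrac1\beta\log\rho(e^{-\beta\ell})+17\xi_\eta(\ell)+\eta .$$

*Proof.* Write $s=\eta/\beta$, $\xi=\xi_\eta(\ell)$, $f=\rho(\ell)-\ell$ and $v=\rho(f^2)$. Since $|f|\le1$ and $\rho(f)=0$, the measure $\rho'=(1+f)\rho$ is a probability, and $\rho'\le2\rho$. Let $m'$ be its mean. We have $\rho'(\ell)=\rho(\ell)-v$, and Cauchy–Schwarz gives $\|m'-m\|\le\sqrt{vs}$.

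By symmetrisation, and because $\cosh-1\ge0$,
$$\begin{aligned}\mathbb E_{\rho'}e^{\langle a,X-m'\rangle}&\le\mathbb E_{\rho'\otimes\rho'}\cosh\langle a,X-X'\rangle\\&\le1+4\big(\mathbb E_{\rho\otimes\rho}\cosh\langle a,X-X'\rangle-1\big)\\&\le1+4(e^{s\|a\|^2}-1)\le e^{4s\|a\|^2}.\end{aligned}$$
Hence $s(\rho')\le8s$. Applying Definition 2.1 to $\rho'$,
$$\ell(m)\le\ell(m')+\sqrt{vs}\le\rho(\ell)-v+\xi(1+8/\beta)+(v+s)/2 .$$
Rearranging and multiplying by $2\beta\le1$ gives
$$\beta v\le2\beta\big(\rho(\ell)-\ell(m)\big)+17\xi+\eta .$$
Finally, $e^y\le1+y+y^2$ on $[-1,1]$ gives $-\frac1\beta\log\rho(e^{-\beta\ell})\ge\rho(\ell)-\beta v$. The last two inequalities prove the claim. ∎

We now temper at every scale. Let $q_0[U]=\delta_{\mathbb EU}$. For $j\ge1$, fix a label optimal for $\Psi_j(U)$, with weights $w_y$ and pieces $U_y$, and set
$$q_j[U]=(1-2^{1-j})\sum_yw_y\,q_{j-1}[U_y]+2^{1-j}\delta_{\mathbb EU}.$$
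By induction and Jensen's inequality,
$$q_j[U](f)\le\mathbb Ef(U)\quad\text{for every convex }f.\tag{3}$$

**Proposition 2.6.** *Let $0\le j\le J$, and let $(U,Z)$ be a pair with $s(U)\le2^j\eta$. Attach a 1-Lipschitz loss $\ell_z$ to each value of $Z$. Then*
$$\mathbb E\big[q_j[U](\ell_Z)-\ell_Z(U)\big]\le\Psi_j(U)-\Psi_j(U\mid Z)+(j+1)\big(17\,\mathbb E\xi_\eta(\ell_Z)+\eta\big).$$

Here $q_j[U]$ is a fixed measure, which depends only on the law of $U$.

*Proof.* We use induction on $j$ and the facts (A1)–(A3) of Appendix A.

*Case $j=0$.* As $s(U)\le\eta$, fact (A2) gives $V(U)-V(U\mid Y)\le2\eta I(U;Y)$ for every label. Hence $\Psi_0(U)=V(U)/\eta$.

Conditionally on each value of $Z$, choose $Y$ optimal for $\mathcal S_{1/2}(V/(2\eta))$. By Lemma 2.4(a), the laws of $U$ given $(Y,Z)$ have proxy at most $2\eta$. Put $M=\mathbb E[U\mid Y,Z]$ and
$$\Delta=\mathbb E\|M-\mathbb EU\|^2=V(U)-V(U\mid Y,Z).$$
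Comparing $Y$ with a constant label,
$$2I(U;Y\mid Z)\le\frac{V(U\mid Z)-V(U\mid Y,Z)}{2\eta}\le\frac\Delta{2\eta}.$$
Using the same $Y$ in the definition of $\Psi_0$, we obtain
$$\Psi_0(U\mid Z)\le\frac{V(U\mid Y,Z)}\eta+2I(U;Y\mid Z)\le\Psi_0(U)-\frac\Delta{2\eta}.$$
The Lipschitz property and Definition 2.1, applied given $(Y,Z)$, yield
$$\mathbb E\ell_Z(\mathbb EU)\le\mathbb E\ell_Z(M)+\sqrt\Delta\le\mathbb E\ell_Z(U)+3\,\mathbb E\xi_\eta(\ell_Z)+\frac\Delta{2\eta}+\frac\eta2 .$$
The last two displays prove this case.

*Case $j\ge1$.* Let $\beta=2^{-j}$. Let $Y$ be the label defining $q_j[U]$, drawn independently of $Z$ given $U$. Put $\rho_y=q_{j-1}[U_y]$ and $\rho=\sum_yw_y\rho_y$. By (3) and (A3), $\rho$ has mean $\mathbb EU$ and proxy at most $\eta/\beta$.

Let $w^z$ be the law of $Y$ given $Z=z$. Jensen's inequality and (A1) give
$$-\tfrac1\beta\log\rho(e^{-\beta\ell_z})\le-\tfrac1\beta\log\sum_yw_ye^{-\beta\rho_y(\ell_z)}\le\sum_yw^z_y\rho_y(\ell_z)+\tfrac1\beta\mathrm{KL}(w^z\|w).$$
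Combining this with Lemma 2.5 and averaging over $Z$,
$$\mathbb E\,q_j[U](\ell_Z)\le\mathbb E\rho_Y(\ell_Z)+I(Y;Z)/\beta+17\,\mathbb E\xi_\eta(\ell_Z)+\eta .$$
By Lemma 2.4(a), $s(U_y)\le2^{j-1}\eta$. The induction hypothesis therefore applies given $Y=y$, and averaging over $y$ gives
$$\mathbb E[\rho_Y(\ell_Z)-\ell_Z(U)]\le\Psi_{j-1}(U\mid Y)-\Psi_{j-1}(U\mid Y,Z)+j\big(17\,\mathbb E\xi_\eta(\ell_Z)+\eta\big).$$
Add the last two displays. Since $V(U\mid Y)\ge V(U\mid Y,Z)$, Lemma 2.4(b) with $F=V/\eta+\Psi_{j-1}$ concludes. ∎

*Proof of Theorem 2.2.* Fix $t$ and write $e(\ell)=N(17\xi_\eta(\ell)+\eta)$. Consider the game in which one player picks a probability $p$ on $\mathcal K$, and the other picks a 1-Lipschitz $\ell$ and a finitely supported law $\mu$. The first player pays
$$p(\ell)-e(\ell)-\mu(W_t+\ell)+\Psi_J(\mu).$$

A finitely supported mixed strategy of the second player defines a pair $(U,Z)$: take $Z=(\ell,\mu)$, and $U\sim\mu$ given $Z$. We have $s(U)\le1/4\le2^J\eta$. By Proposition 2.6, the reply $p=q_J[U]$ pays on average at most
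$$\Psi_J(U)-\mathbb EW_t(U)\le-\Phi(W_t).$$
By the minimax theorem (A4), the minimum in line 1 of the algorithm is attained, and $p_t$ pays at most $-\Phi(W_t)$ against every $(\ell,\mu)$. Taking $\ell=\ell_t$ and the supremum over $\mu$,
$$p_t(\ell_t)\le\Phi(W_t+\ell_t)-\Phi(W_t)+e(\ell_t).\tag{4}$$

Given $U'$, let $U$ attain the minimum defining $W_{t+1}(U')$. Lemma 2.4(c) gives
$$\mathbb EW_{t+1}(U')-\Psi_J(U')\ge\mathbb E(W_t+\ell_t)(U)-\Psi_J(U).$$
Thus $\Phi(W_{t+1})\ge\Phi(W_t+\ell_t)$, and (4) telescopes:
$$\sum_tp_t(\ell_t)\le\Phi(W_T+\ell_T)-\Phi(0)+\sum_te(\ell_t).$$
It remains to note that $-\Phi(0)\le N/(2\eta)$ and
$$\Phi(W_T+\ell_T)\le(W_T+\ell_T)(u_T)\le\sum_t\ell_t(u_t)+\tfrac{2N}\eta P_T(u).\qquad∎$$

## 3 Tempered Convexity Is Necessary

In this section, $\mathcal K=\mathbb B^d$ is the centred Euclidean ball of diameter 1, and $A_t$ is the identity.

### 3.1 The minimax rate

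**Definition 3.1.** A family $\mathcal F$ of 1-Lipschitz functions $\mathbb R^d\to\mathbb R$, $d\ge1$, is a *coordinate-free class* if:

1. it contains all convex 1-Lipschitz functions;
2. with each $\ell:\mathbb R^k\to\mathbb R$, it contains $x\mapsto\ell(Qx+v)$ for all $v\in\mathbb R^k$ and all $Q\in\mathbb R^{k\times d}$ with $QQ^\top=I_k$.

Such a class is a relaxation of convexity that refers to no origin, basis or ambient dimension. Its dimension-free minimax regret and excess risk are
$$\mathfrak R_{\mathcal F}(T,P)=\sup_d\ \inf_{\text{learner}}\ \sup_{\ell_t\in\mathcal F,\ P_T(u)\le P}\operatorname{Regret}_T(u),$$
$$\mathfrak E_{\mathcal F}(T)=\sup_d\ \inf_{\hat x}\ \sup_{\mathcal D}\Big\{\mathbb EL_{\mathcal D}(\hat x)-\min_{\mathbb B^d}L_{\mathcal D}\Big\}.$$
Here $\mathcal D$ is a finitely supported law on the members of $\mathcal F$ defined on $\mathbb R^d$, and $L_{\mathcal D}$ is its mean loss. The randomised estimator $\hat x\in\mathbb B^d$ sees $T$ independent functions drawn from $\mathcal D$.

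Let $\xi_\eta(\mathcal F)=\sup_{\ell\in\mathcal F}\xi_\eta(\ell)$ and
$$\Gamma_{\mathcal F}(T,P)=\inf_{\eta>0}\Big\{\frac{1+P}\eta+\eta T+T\,\xi_\eta(\mathcal F)\Big\}.$$

**Theorem 3.2.** *For every coordinate-free class $\mathcal F$, every $T\ge1$ and every $0\le P\le T-1$,*
$$\frac{c\,\Gamma_{\mathcal F}(T,P)}{\log(2T)}\le\mathfrak R_{\mathcal F}(T,P)\le C\log(2T)\,\Gamma_{\mathcal F}(T,P),$$
$$\frac{c\,\Gamma_{\mathcal F}(T,0)}{\log(2T)}\le T\,\mathfrak E_{\mathcal F}(T)\le\mathfrak R_{\mathcal F}(T,0).$$

The constants do not depend on $\mathcal F$. Neither does the learner of Corollary 2.3, which is therefore minimax optimal, up to logarithms, for all coordinate-free classes at once. The lower bounds come from a statement about one function and one random vector.

**Proposition 3.3.** *Let $\mathcal F$ be coordinate-free. Let $\ell\in\mathcal F$ and a $\mathbb B^k$-valued $U$ satisfy $\delta:=\ell(\mathbb EU)-\mathbb E\ell(U)>0$. With $\Lambda=\lceil\log_2(2V(U)/\delta^2)\rceil\ge1$,*
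$$\mathfrak E_{\mathcal F}(T)\ge c\min\Big\{\frac\delta\Lambda,\ \sqrt{\frac{\delta}{\Lambda\,s(U)\,T}}\Big\}.$$

Both proofs are in Appendix C. We average copies of $\ell$ in orthogonal subspaces and add a convex function. This creates a penalty that pushes the learner onto $e^{c/s(U)}$ well-separated points. Rare convex losses then encode a hard problem of prediction with expert advice on those points.

### 3.2 Structural consequences

**Corollary 3.4.** *Let $\mathcal F$ be coordinate-free.*

*(a) Adversarial and i.i.d. learning have the same rate:*
$$T\,\mathfrak E_{\mathcal F}(T)\le\mathfrak R_{\mathcal F}(T,0)\le C\log^2(2T)\,T\,\mathfrak E_{\mathcal F}(T).$$

*(b) Let $\overline{\mathcal F}$ consist of all real-valued pointwise suprema of arbitrary families of convex combinations of members of $\mathcal F$. For $0\le P\le T-1$,*
$$\mathfrak R_{\overline{\mathcal F}}(T,P)\le C\log^2(2T)\,\mathfrak R_{\mathcal F}(T,P).$$

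*(c) Suppose $\mathcal F$ is closed under the rescalings $\ell\mapsto\lambda\ell(\cdot/\lambda)$, $0<\lambda\le1$. If $\mathcal F$ contains a non-convex function, then $\mathfrak R_{\mathcal F}(T,0)=\Omega(T^{2/3})$.*

By (c), the convex losses form the only scale-invariant coordinate-free class with regret $o(T^{2/3})$.

*Proof.* Part (a) follows from Theorem 3.2. For (b), inequality (2) is preserved by convex combinations and by suprema. So $\overline{\mathcal F}$ is a coordinate-free class with the same gaps as $\mathcal F$, and Theorem 3.2 applies to both.

For (c), a continuous non-convex $\ell$ has a point $m$ and a vector $v\neq0$ with
$$\ell(m)-\tfrac12\big(\ell(m+v)+\ell(m-v)\big)=\kappa\|v\|,\qquad\kappa>0 .$$
For large $T$, translate and rescale so that $m=0$ and $\|v\|=T^{-1/3}$. Take $U$ uniform on $\{\pm v\}$. Then $\delta=\kappa T^{-1/3}$ and $s(U)=V(U)=T^{-2/3}$, so $\Lambda$ depends only on $\kappa$. Proposition 3.3 gives $\mathfrak E_{\mathcal F}(T)=\Omega(T^{-1/3})$, and (a) concludes. ∎

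## 4 Examples

Theorem 3.2 reduces the search for a minimax rate to a Jensen-type estimate. If $\xi_\eta(\mathcal F)\asymp\eta^\theta$ for $\eta\le1/4$, with $0<\theta\le1$, then
$$\mathfrak R_{\mathcal F}(T,P)=\tilde\Theta\big(T^{\frac1{1+\theta}}(1+P)^{\frac\theta{1+\theta}}\big).\tag{5}$$
Since $s^\theta\le\eta^\theta(1+s/\eta)$, a bound $\ell(\mathbb EU)-\mathbb E\ell(U)\le s(U)^\theta$ for all $U$ implies $\xi_\eta(\ell)\le\eta^\theta$.

**From convexity to weak convexity.** Fix $q\in[1,\infty]$. Consider the 1-Lipschitz losses $\ell$ such that $\ell(x)+\frac12\langle x,Hx\rangle$ is convex for some $H\succeq0$ of Schatten $q$-norm at most 1. The matrix may depend on $\ell$. The covariance $\Sigma$ of $U$ has operator norm at most $s(U)$ and trace at most 1. By Hölder's inequality,
$$\ell(\mathbb EU)-\mathbb E\ell(U)\le\tfrac12\operatorname{tr}(H\Sigma)\le s(U)^{1/q}.$$
Conversely, let $k=\lfloor1/(4\eta)\rfloor$, let $U$ be uniform on $\{\pm\sqrt\eta\}^k$, and take
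$$\ell(x)=-\tfrac12k^{-1/q}\big(\|x\|^2-(\|x\|-1)_+^2\big).$$
Then $s(U)=\eta$ and $\ell(\mathbb EU)-\mathbb E\ell(U)\ge\eta^{1/q}/16$.

For finite $q$, the static rate is therefore $\tilde\Theta(T^{q/(q+1)})$. For $q=\infty$, Proposition 3.3 with $\eta=1/(4T)$ gives linear regret. So every exponent in $[1/2,1]$ occurs.

**Monotone transforms of convex losses.** Fix $\alpha\in[0,1]$. Let $\ell=\psi\circ f$, where $f$ is convex, $\psi$ is non-decreasing, and both are 1-Lipschitz. If $\alpha>0$, assume also that $|\psi'(y)-\psi'(y')|\le|y-y'|^\alpha$. No smoothness is required of $f$.

Let $g$ be a subgradient of $f$ at $m=\mathbb EU$, and put $Z=\langle g,U-m\rangle$. Then
$$\mathbb E\ell(U)\ge\mathbb E\psi(f(m)+Z)\ge\ell(m)-\mathbb E|Z|^{1+\alpha}\ge\ell(m)-s(U)^{(1+\alpha)/2}.$$
This order is attained by $f(x)=x$, $\psi(y)=y-\int_0^{y_+}\min(1,z^\alpha)\,dz$ and $U$ uniform on $\{\pm\sqrt\eta\}$. Hence (5) holds with $\theta=(1+\alpha)/2$, and the static rate is $\tilde\Theta(T^{2/(3+\alpha)})$.

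In particular, robust losses such as $\log(1+f)$ or $1-e^{-f}$, with $f\ge0$, have the convex rate up to a logarithm. The case $\alpha=0$ shows that the exponent in Corollary 3.4(c) cannot be raised.

**Adversarially robust networks.** Let $x=(x_1,\dots,x_n)$ be the hidden weights of the network $N_x(z)=\sum_ia_i\,\varsigma(\langle x_i,z\rangle)$, with $\sum_i|a_i|\le1$ and $|\varsigma'|,|\varsigma''|\le1$. Consider
$$\ell_t(x)=\sup_{z\in\mathcal Z_t}\varphi_t(N_x(z)),$$
where $\varphi_t$ is convex and 1-Lipschitz, and $\mathcal Z_t$ is *any* non-empty set of perturbed inputs of norm at most 1. These losses are 1-Lipschitz for the Frobenius norm.

Taylor's formula gives $|\mathbb EN_U(z)-N_{\mathbb EU}(z)|\le s(U)/2$. Applying Jensen's inequality to $\varphi_t$ and taking the supremum over $z$, we get $\xi_\eta(\ell_t)\le\eta/2$. Corollary 2.3 then gives dynamic regret $O(\sqrt{T(1+P_T(u))}\log(2T))$. The bound does not depend on the width, the input dimension or the perturbation sets.

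## 5 Conclusion

The dimension-free cost of non-convexity is measured by the failure of Jensen's inequality on sub-Gaussian vectors. Adding this gap to the regret bound of OGD gives, up to a logarithm, the minimax rate of every coordinate-free class. This holds in static, dynamic and i.i.d. environments.

Two questions remain. *(i)* Can a finer functional remove the logarithms from Theorem 3.2? *(ii)* For which classes can the rate be attained with polynomially many calls to an offline optimisation oracle?

## References

- N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
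- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- M. Charikar, C. Pabbaraju, A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- M. Haddouche, O. Wintenberger, B. Guedj. Online (non-)convex learning via tempered optimism. arXiv:2301.07530, 2023.
- E. Hall, R. Willett. Dynamical models and tracking regret in online convex programming. *ICML*, 2013.
- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
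- E. Kamenica, M. Gentzkow. Bayesian persuasion. *Amer. Econ. Rev.*, 2011.
- W. Krichene, M. Balandat, C. Tomlin, A. Bayen. The Hedge algorithm on a continuum. *ICML*, 2015.
- T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
- A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- V. Raman, U. Subedi, A. Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816, 2023.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- A. Suggala, P. Netrapalli. Online non-convex learning: following the perturbed leader is optimal. *ALT*, 2020.
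- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- V. Vovk. Aggregating strategies. *COLT*, 1990.
- Z. Xu, L. Zhang. Online non-convex learning in dynamic environments. *NeurIPS*, 2024.
- L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Structure of the appendix

Appendix A lists the standard facts we use. Appendix B completes the proofs of Section 2, and Appendix C contains those of Section 3. We write $m(\mu)$ for the mean of a law $\mu$.

## A Technical background

For (A1)–(A3), see Boucheron et al. (2013). For (A5) and (A6), see Tsybakov (2009).

**(A1) Gibbs formula.** $\log\mu(e^f)=\max_\nu\{\nu(f)-\mathrm{KL}(\nu\|\mu)\}$.

**(A2) Transport inequality.** We have $s(\mu)\le s$ if and only if $\|m(\nu)-m(\mu)\|^2\le2s\,\mathrm{KL}(\nu\|\mu)$ for all $\nu\ll\mu$. This follows from (A1) with $f=\langle a,\cdot-m(\mu)\rangle$ by optimising over $a$.

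**(A3) Sub-Gaussian vectors.** For a unit vector $a$ and $t>0$,
$$\operatorname{Var}\langle a,U\rangle\le s(U),\qquad\mathbb P(\langle a,U-\mathbb EU\rangle\ge t)\le e^{-t^2/(2s(U))}.$$
On a set of diameter at most 1, $s(U)\le1/4$. A concatenation of independent copies of $U$ has proxy $s(U)$. If $\rho(f)\le\mu(f)$ for all convex $f$, then $m(\rho)=m(\mu)$ and $s(\rho)\le s(\mu)$.

**(A4) Minimax theorem** (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $g$ is affine in each variable and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}g=\sup_{\mathcal Y}\min_{\mathcal X}g$. We take for $\mathcal X$ the probability measures on $\mathcal K$, with the weak topology.

**(A5) Fano's inequality.** Suppose $M\ge2$ laws $\mathbb P_w$ satisfy $\mathrm{KL}(\mathbb P_w\|\mathbb Q)\le\iota$ for some $\mathbb Q$. Under the uniform prior, every estimator of $w$ errs with probability at least $1-(\iota+\log2)/\log M$.

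**(A6) Linear losses.** Every coordinate-free class has $\mathfrak E_{\mathcal F}(T)\ge c/\sqrt T$. This is Le Cam's two-point method on $[-1/2,1/2]$, where the loss is $x$ with probability $\frac12\pm\frac1{4\sqrt T}$ and $-x$ otherwise.

**(A7) Exponential weights** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). If the losses of $M$ experts lie in an interval of length 1 at each round, exponential weights have regret at most $\sqrt{T\log(M)/2}$.

## B Proofs of Section 2

### B.1 Proof of Lemma 2.4

**(a)** Let $\mu$ be the law of $U$. A label is a finite decomposition $\mu=\sum_yw_y\mu_y$. Its cost is $\sum_yw_y\phi(\mu_y)$, where $\phi=F+\mathrm{KL}(\cdot\|\mu)/\beta\ge0$.

A finite concave function on a simplex is lower semicontinuous (Rockafellar, 1970, Theorem 10.2). So $\phi$ is lower semicontinuous on the laws carried by $\operatorname{supp}\mu$. Carathéodory's theorem bounds the number of pieces needed, and compactness gives a minimiser.

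Fix a piece $\mu_y$ of a minimiser and a law $\nu\ll\mu_y$. For small $\varepsilon>0$, write $\mu_y=\varepsilon\nu+(1-\varepsilon)\nu_\varepsilon$ and split the piece accordingly. After division by $w_y$, the terms of the cost change as follows:

- the average of $G$ does not increase;
- the average of $V$ decreases by at least $\varepsilon\|m(\nu)-m(\mu_y)\|^2$;
- the information increases by $\varepsilon\mathrm{KL}(\nu\|\mu_y)+(1-\varepsilon)\mathrm{KL}(\nu_\varepsilon\|\mu_y)=\varepsilon\mathrm{KL}(\nu\|\mu_y)+O(\varepsilon^2)$.

By optimality, letting $\varepsilon\to0$ gives $\|m(\nu)-m(\mu_y)\|^2\le(h/\beta)\mathrm{KL}(\nu\|\mu_y)$. Fact (A2) yields $s(\mu_y)\le h/(2\beta)$.

**(b)** Given each value of $Z$, the variable $Y$ is an admissible label. Therefore
$$\mathcal S_\beta F(U\mid Z)\le F(U\mid Y,Z)+I(U;Y\mid Z)/\beta .$$
Conditional independence gives $I(U;Y)=I(Y;Z)+I(U;Y\mid Z)$. Subtracting the display from $\mathcal S_\beta F(U)=F(U\mid Y)+I(U;Y)/\beta$ proves the inequality. Its right-hand side is non-negative since $F$ is concave, so $\mathcal S_\beta F$ is concave.

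**(c)** Say that $F$ *has constant* $\gamma$ if $F(U')\le F(U)+\gamma\,\mathbb E\|U'-A(U)\|$ for all pairs $(U,U')$.

The variance is half the mean squared distance between two independent copies, so $V(A(U))\le V(U)$. As $\mathcal K$ has diameter at most 1,
$$V(U')\le\mathbb E\|U'-\mathbb EA(U)\|^2\le V(A(U))+2\,\mathbb E\|U'-A(U)\|.$$
Thus $V$ has constant 2. Constants add under sums.

Constants are also preserved by $\mathcal S_\beta$. Indeed, take $Y$ optimal for $U$ and independent of $U'$ given $U$. Then $I(U';Y)\le I(U;Y)$ by data processing, and the inequality for $F$ applies given $Y$. By induction, $\Psi_j$ has constant $2(j+1)/\eta$. ∎

### B.2 Proof of Corollary 2.3

Run Algorithm 1 with the parameters $2^{-i}$, $0\le i\le\lceil\log_2T\rceil$. Mix the resulting measures by exponential weights, charging each measure $p$ the loss $p(\ell_t)$. By (A7), this costs at most $C\sqrt T\log(2T)$. The cost is absorbed in the stated bound because $2\sqrt T\le1/\eta+\eta T$.

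For $\eta\in[1/T,1]$, apply Theorem 2.2 at the grid point in $(\eta/2,\eta]$, and use the monotonicity of $\xi_\eta$. For other values of $\eta$, use $\operatorname{Regret}_T(u)\le T\le1/\eta+\eta T$. ∎

## C Proofs of Section 3

### C.1 Proof of Proposition 3.3

Write $s=s(U)$, $V=V(U)$, $\delta'=\delta/(4\Lambda)$ and $a=1/40$. Note that $\delta\le\sqrt V\le1/2$. Translate so that $\mathbb EU=0$. Then $U$ lies in a ball of diameter 1 containing the origin.

Let $c_0\le1$ be a small universal constant. If $s>c_0\delta'$, the claim follows from (A6). We therefore assume $s\le c_0\delta'$.

**Step 1: a set on which Jensen's inequality is reversed.** As in Bayesian persuasion (Kamenica & Gentzkow, 2011), we optimise over conditional means. For $p>0$, let
$$D(p)=\max_{X=\mathbb E[U\mid Y]}\big\{\ell(0)-\mathbb E\ell(X)-p\,\mathbb E\|X\|^2\big\}.$$
The maximum over labels is attained, by the compactness argument of Lemma 2.4(a). The choices $X=0$ and $X=U$ give $D(p)\ge\max(0,\delta-pV)$. The Lipschitz property gives $D(p)\le\max_r(r-pr^2)=1/(4p)$.

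Put $p_i=2^i\delta/(2V)$. Then $D(p_0)\ge\delta/2$ and $D(p_\Lambda)\le\delta/4$. So some $p=p_i$ satisfies $D(p)-D(2p)\ge\delta'$.

Let $X$ attain $D(p)$, with law $\rho$, support $S$ and $r^2=\mathbb E\|X\|^2$. Since $D(2p)\ge D(p)-pr^2$ and $0\le D(p)\le r-pr^2$,
$$\delta'\le pr^2\le r.\tag{6}$$
Moreover $\mathbb EX=0$, $\|X\|\le1$ and $s(X)\le s$.

Let $\tau$ be any law on $S$. For small $\varepsilon>0$, the measure $\rho-\varepsilon\tau+\varepsilon\delta_{m(\tau)}$ is again the law of a conditional mean of $U$. To see this, use $X$ as the label, but replace it by a common new symbol with probability $\varepsilon\tau(\{X\})/\rho(\{X\})$. The optimality of $X$ now gives
$$\ell(m(\tau))\ge\tau(\ell)+pV(\tau)\quad\text{for every law }\tau\text{ on }S.\tag{7}$$

**Step 2: many separated points.** We claim that there are an integer $1\le n\le1/r^2$ and a set $\mathcal A\subset S^n$ such that:

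- $\mathcal A$ lies in a ball of diameter 1;
- every point of $\mathcal A$ has norm greater than $2a=1/20$;
- $\rho^{\otimes n}(\mathcal A)\ge r^2/2$.

If $\mathbb P(\|X\|>1/20)\ge r^2/2$, take $n=1$ and $\mathcal A=\{x\in S:\|x\|>1/20\}$.

Otherwise $\mathbb E\min(\|X\|^2,1/400)\ge r^2/2$, which forces $r^2\le1/200$. Take $n=\lfloor1/(16r^2)\rfloor$, so that $1/18\le nr^2\le1/16$. Let $X_1,\dots,X_n$ be independent copies of $X$. By Markov's inequality, $\sum_i\|X_i\|^2\le1/4$ with probability at least $3/4$.

The sum $\sum_i\min(\|X_i\|^2,1/400)$ has mean $M\ge1/36$ and variance at most $M/400$. By Chebyshev's inequality, it exceeds $1/400$ with probability at least $3/4$. Hence $\mathcal A=\{x\in S^n:1/20<\|x\|\le1/2\}$ has probability at least $1/2$. This proves the claim.

Let $\mathcal N$ be a maximal subset of $\mathcal A$ with pairwise distances at least $a$. Every $x\in\mathcal A$ is within $a$ of some $w\in\mathcal N$, and then $\langle x,w/\|w\|\rangle\ge a$. By (A3) and a union bound,
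$$r^2/2\le|\mathcal N|\,e^{-a^2/(2s)}.$$
By (6), $r\ge\delta'\ge s$. Since also $s\le c_0$, a small enough $c_0$ ensures
$$\log|\mathcal N|\ge\frac{a^2}{2s}-\log\frac2{s^2}\ge\frac{a^2}{4s}\ge\log4.\tag{8}$$

**Step 3: a penalty for leaving $\mathcal N$.** Let $d=kn$ and $\bar\ell(x)=\frac1n\sum_i\ell(x_i)$ on $\mathbb R^d=(\mathbb R^k)^n$. Apply (7) to each marginal, and use $p/n\ge pr^2\ge\delta'$. This gives
$$\bar\ell(m(\tau))\ge\tau(\bar\ell)+\delta'V(\tau)\quad\text{for every law }\tau\text{ on }\mathcal N.\tag{9}$$
Translate $\mathbb R^d$ so that $\mathcal N\subset\mathbb B^d$. Inequality (9) persists, and $\bar\ell$ is still the average of $n$ members of $\mathcal F$.

For independent $w,w'\sim\tau$, separation gives
$$V(\tau)=\tfrac12\mathbb E\|w-w'\|^2\ge\tfrac a2\mathbb E\|w-w'\|\ge\tfrac a2\mathbb E\|w-m(\tau)\|\ge\tfrac a2\operatorname{dist}(m(\tau),\mathcal N).$$
Put $b=a\delta'/8$ and $\phi(x)=\bar\ell(x)+b\|x\|^2$. The function $\phi$ is $(1+b)$-Lipschitz on $\mathbb B^d$. By (9) and $\delta'-b\ge\delta'/2$,
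$$\phi(m(\tau))\ge\tau(\phi)+2b\operatorname{dist}(m(\tau),\mathcal N).$$

Define $g(x)=\min_\tau\{2\|x-m(\tau)\|-\tau(\phi)\}$, where $\tau$ ranges over laws on $\mathcal N$. This function is 2-Lipschitz on $\mathbb R^d$. It is convex, as a partial minimum of a jointly convex function. For $x\in\mathbb B^d$,
$$\phi(x)+g(x)\ge\min_\tau\big\{(1-b)\|x-m(\tau)\|+2b\operatorname{dist}(m(\tau),\mathcal N)\big\}\ge2b\operatorname{dist}(x,\mathcal N).\tag{10}$$
Taking $\tau=\delta_w$ shows that $\phi+g=0$ on $\mathcal N$.

**Step 4: planting a best point.** We use a variant of the convex functions of Feldman (2016). For $z\in\{0,1\}^{\mathcal N}$, let
$$h_z(x)=\max_{w\in\mathcal N}\{2\langle w,x\rangle-\|w\|^2+a^2z_w\}=\|x\|^2+\max_{w\in\mathcal N}\{a^2z_w-\|x-w\|^2\}.$$
The function $h_z$ is convex and 1-Lipschitz. The difference $h_z-\|\cdot\|^2$ is 2-Lipschitz on $\mathbb B^d$, and it equals $a^2z_w$ at each $w\in\mathcal N$.

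Put $\gamma=\frac12\min\{1,\sqrt{\log|\mathcal N|/(bT)}\}$. For $w^*\in\mathcal N$, let $\mathcal D_{w^*}$ draw the loss as follows:

- with probability $1/4$, a uniformly chosen one of the $n$ functions averaged in $\bar\ell$;
- with probability $1/2$, the function $g/2$;
- with probability $b/4$, the function $h_z$, where the bits $z_w$ are independent and fair, except that $\mathbb Ez_{w^*}=1/2-\gamma$;
- otherwise, the zero function.

All these losses belong to $\mathcal F$. Let $w(x)$ be a nearest point to $x$ in $\mathcal N$, with ties broken in a fixed order. By (10), the mean loss $L$ satisfies on $\mathbb B^d$
$$4L(x)=\phi(x)+g(x)+b\,\mathbb E\big[h_z(x)-\|x\|^2\big]\ge ba^2\,\mathbb Ez_{w(x)},$$
with equality on $\mathcal N$. Hence
$$L(x)-L(w^*)\ge\tfrac14ba^2\gamma\,\mathbf 1\{w(x)\ne w^*\}.$$

Compare $\mathcal D_{w^*}$ with the law in which all bits are fair. For $T$ samples, the divergence is at most $T\cdot\frac b4\cdot4\gamma^2\le\frac14\log|\mathcal N|$. By (A5) and (8), every estimator $\hat x$ has $w(\hat x)\ne w^*$ with probability at least $1/4$ for some $w^*$. Therefore
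$$\mathfrak E_{\mathcal F}(T)\ge\frac{a^2}{32}\min\Big\{b,\sqrt{\frac{b\log|\mathcal N|}T}\Big\}.$$
Substituting $b=a\delta/(32\Lambda)$ and (8) completes the proof. ∎

### C.2 Proof of Theorem 3.2

**Upper bounds.** The upper bound on $\mathfrak R_{\mathcal F}$ follows from Corollary 2.3. Running a learner on an i.i.d. sample and drawing $\hat x$ from $\frac1T\sum_tp_t$ gives $T\,\mathfrak E_{\mathcal F}(T)\le\mathfrak R_{\mathcal F}(T,0)$.

**The i.i.d. lower bound.** Let $c_1$ be a constant valid in both Proposition 3.3 and (A6). Put
$$\varepsilon=\mathfrak E_{\mathcal F}(T)/c_1\ge T^{-1/2},\qquad\eta=\frac1{\varepsilon T}\le\varepsilon,\qquad\Lambda_T=\log_2(2T).$$
Take any $\ell\in\mathcal F$ and any $U$, and let $\delta=\ell(\mathbb EU)-\mathbb E\ell(U)$. If $\delta>\varepsilon$, then $\Lambda\le\Lambda_T$ because $V(U)\le1/4$. Proposition 3.3 then gives
$$\delta\le\Lambda_T\max\{\varepsilon,\ \varepsilon^2Ts(U)\}\le\Lambda_T\,\varepsilon\,\big(1+s(U)/\eta\big).$$
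The same bound is immediate if $\delta\le\varepsilon$. Thus $\xi_\eta(\mathcal F)\le\Lambda_T\varepsilon$, and
$$\Gamma_{\mathcal F}(T,0)\le(2+\Lambda_T)\,\varepsilon T\le C\log(2T)\,T\,\mathfrak E_{\mathcal F}(T).$$

**The dynamic lower bound.** Let $B=\lfloor P\rfloor+1\le T$ and $n=\lfloor T/B\rfloor$. Fix a dimension and a learner. Build $B$ consecutive blocks of $n$ rounds. In each block, choose losses and a constant comparator that are nearly worst for the learner, given the earlier blocks. Fill the remaining rounds with zero losses.

The resulting comparator sequence has path length at most $B-1\le P$. Hence
$$\mathfrak R_{\mathcal F}(T,P)\ge B\,\mathfrak R_{\mathcal F}(n,0)\ge\frac{c\,B\,\Gamma_{\mathcal F}(n,0)}{\log(2T)}.$$
Since $B\ge(1+P)/2$ and $Bn\ge T/2$, we have $B\,\Gamma_{\mathcal F}(n,0)\ge\Gamma_{\mathcal F}(T,P)/2$. ∎
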